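# The flat output of a moving cantilever beam with a tip-mass is a weighted centre of mass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an Euler–Bernoulli beam with positive $C^4$ coefficients which carries a tip-mass, of positive mass and moment of inertia, and is steered by translating its clamped end. Chatterjee, Batra and Natarajan generate motions of this beam as series in the derivatives of a free Gevrey function $p$ of order less than 2. We ask what $p$ measures. We prove that $p(t)$ is the mean displacement at time $t$ with respect to a fixed probability measure, made of a positive density on the beam and an atom at a Huygens centre of oscillation of the tip-mass. Along every finite-energy motion this mean is Gevrey of order 2, and its derivatives at one instant determine the state and the input at that instant. The series diverges for generic states, but an Abel-type summation always returns the displacement. As a consequence we identify the set of states to which the original motion planning theorem applies.

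## I. Introduction

Consider the beam model

$$\rho(x)w_{tt}(x,t)+(EIw_{xx})_{xx}(x,t)=0,\tag{1}$$
$$mw_{tt}(0,t)+(EIw_{xx})_x(0,t)=0,\tag{2}$$
$$Jw_{xtt}(0,t)-EI(0)w_{xx}(0,t)=0,\tag{3}$$
$$w(L,t)=f(t),\qquad w_x(L,t)=0.\tag{4}$$

The displacement $w$ is driven by the position $f$ of the clamp at $x=L$. Throughout, the density $\rho$ and the rigidity $EI$ are strictly positive functions in $C^4[0,L]$, and the body at $x=0$ has mass $m>0$ and moment of inertia $J>0$. We write $G_s[0,T]$ for the Gevrey class of functions satisfying $\sup|y^{(j)}|\le C^{j+1}(j!)^s$ for some $C$ and all $j\ge0$.

Chatterjee, Batra and Natarajan [1] expand $w$ in the derivatives of $y_1=w(0,\cdot)$ and $y_2=w_x(0,\cdot)$. The clamp imposes an infinite-order differential equation

$$\mathcal L_1y_1+\mathcal L_2y_2=0.\tag{5}$$

They solve it by putting $y_1=\mathcal L_2p$ and $y_2=-\mathcal L_1p$, where $p\in G_s[0,T]$ and $1<s<2$. The resulting motions have the form

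$$w(x,t)=\sum_{k\ge0}\Phi_k(x)\,p^{(2k)}(t).\tag{6}$$

They show that any two points of the set $M$ of initial states of such motions can be joined. In [2] they prove that $M$ contains the eigenfunctions, and deduce approximate controllability.

In this construction $p$ is an algebraic device. We ask whether it is a quantity that can be read off the beam. The answer is

$$p(t)=m\kappa(0)\big[w(0,t)-d\,w_x(0,t)\big]+\int_0^L\rho(x)\kappa(x)w(x,t)\,dx.\tag{7}$$

Here $\kappa$ is positive, decreasing and convex on $[0,L)$, the weights add up to one, and $d>0$. The bracket is the displacement of the point at distance $d$ beyond the tip, on the axis of the tip-mass. So $p$ is a centre of mass (Theorem 4.3).

Formula (7) makes sense for every finite-energy motion. Although the beam equation has no smoothing effect in the state-space, this $p$ is always Gevrey of order 2, and (6) remains true after summation (Theorem 5.2). It follows that the substitution in [1] gives all solutions of (5) in $G_s[0,T]$, and that $M$ can be described without reference to $p$ (Theorem 6.1).

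Flat outputs often have a mechanical meaning. A standard example is the Huygens centre of a planar rigid body [10]. For 1D parabolic equations the flat output is a boundary value [8], [11]. For beams with one input it has been obtained by operational calculus [4], by spectral products [12] and by series matching [7]. The last of these works, which treats a uniform beam driven by a moment, points out that no physical interpretation of its flat output is known. Divergent flatness series have been used for feedforward design in [7], [8] and [15].

The closest idea that we know is due to De Luca and Di Giovanni [3], who build an output without zeros for a flexible arm truncated to finitely many modes. Our approximations $\kappa^N$ are outputs of that kind. Our method of counting sign changes comes from the oscillation theory of Gantmacher and Krein [5]. To our knowledge, the limiting weight, its positivity and the reconstruction of all finite-energy states are new.

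Section II fixes the notion of solution and Section III constructs $\kappa$. We prove (7) in Section IV, reconstruct the state in Section V and determine $M$ in Section VI. Section VII gives numerical bounds for the experimental beam of [1].

## II. Finite-energy solutions

It is convenient to treat the rotation of the tip as the displacement of one extra point $*$. Let $X=\{*\}\cup[0,L)$, ordered so that $*<0$, and put

$$\mu=J\delta_*+m\delta_0+\rho\,dx,\qquad \mathcal H=L^2(X,\mu).$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $\mathcal H$, and extend the former bilinearly to complex functions. The norms of $L^2(0,L)$ and $C[0,L]$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The positive constants $C$ and $c$ may change from line to line.

We regard $H^2(0,L)$ as a subspace of $\mathcal H$ by setting

$$u(*)=-u_x(0).$$

In particular the constant function $\mathbf 1$ vanishes at $*$. Let

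$$Y=\{u\in H^2(0,L):u_x(L)=0\},\qquad Y_0=\{u\in Y:u(L)=0\}.$$

The state-space of [1] is then $Z=Y\times\mathcal H$.

**Definition 2.1.** A *solution* of (1)–(4) is a function $w\in C([0,T];Y)\cap C^1([0,T];\mathcal H)$ such that

$$\frac{d^2}{dt^2}\langle w,y\rangle=-\int_0^LEIw_{xx}y_{xx}\,dx\qquad\forall\,y\in Y_0 .$$

Its state is $(w,w_t)\in Z$ and its input is $f=w(L,\cdot)$. □

These are the weak solutions of [2, Definition 2.2], and they include the classical solutions of [1].

For $u\in H^4(0,L)$ put $\theta_u=-u_x$, $B_u=EIu_{xx}$ and $Q_u=(B_u)_x$. Define $\mathcal Pu\in\mathcal H$ to be $(Q_u)_x/\rho$ on $(0,L)$, $Q_u(0)/m$ at $0$, and $B_u(0)/J$ at $*$. Then (1)–(3) read $w_{tt}=-\mathcal Pw$. Integration by parts gives

$$\langle\mathcal Pu,y\rangle=Q_u(L)y(L)+\int_0^LEIu_{xx}y_{xx}\,dx\qquad\forall\,y\in Y.\tag{8}$$

Let $A$ be the restriction of $\mathcal P$ to $H^4\cap Y_0$. It is the operator associated with the closed form $\int EIu_{xx}y_{xx}$ on $Y_0$. Hence $A$ is self-adjoint and positive definite, its inverse is compact, and $D(A^{1/2})=Y_0$. If $F=Au$, then

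$$Q_u(x)=\int_{[0,x]}F\,d\mu,\quad B_u(x)=JF(*)+\int_0^xQ_u,\quad \theta_u(x)=\int_x^L\frac{B_u}{EI},\quad u(x)=\int_x^L\theta_u.\tag{9}$$

In particular, the shear force at the clamp is $Q_u(L)=\langle Au,\mathbf 1\rangle$.

## III. Generating functions and dual weights

The generating functions of [1] are $g_0=1$, $h_0=x$ and, for $k\ge1$, the solutions of $\mathcal Pg_k=-g_{k-1}$ and $\mathcal Ph_k=-h_{k-1}$ with zero value and slope at $x=0$. By [1, Proposition 3.1 and the proof of Proposition 3.2], their $C^4$ norms are at most $C^{k+1}/(4k)!$.

For $\sigma\in\mathbb C$, the functions $g(\sigma)=\sum g_k\sigma^k$ and $h(\sigma)=\sum h_k\sigma^k$ form a basis of the solutions of $\mathcal Pu=-\sigma u$. The operators in (5) are $\mathcal L_i=\Lambda_i(d^2/dt^2)$, where

$$\Lambda_1(\sigma)=\sum_k g_{k,x}(L)\sigma^k,\qquad\Lambda_2(\sigma)=\sum_k h_{k,x}(L)\sigma^k.$$

The coefficients in (6) are defined by

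$$\Phi(\sigma)=\Lambda_2(\sigma)g(\sigma)-\Lambda_1(\sigma)h(\sigma)=\sum_{k\ge0}\Phi_k\sigma^k.$$

Consequently

$$\Phi_0=\mathbf 1,\qquad\Phi_k\in Y,\qquad\mathcal P\Phi_{k+1}=-\Phi_k,\qquad\|\Phi_k\|_{C^4}\le \frac{C^{k+1}}{(4k)!}.\tag{10}$$

Let $\Delta(\sigma)$ be the value of $\Phi(\sigma)$ at $x=L$. The value of $\Phi(-\lambda)$ at $*$ is

$$\Gamma(\lambda):=\Lambda_1(-\lambda)=\sum_{k\ge1}\gamma_k\lambda^k,\qquad\gamma_k=(-1)^kg_{k,x}(L).$$

Integrating the recursion for $g_k$ gives, by induction on $k\ge1$,

$$(-1)^kg_{k,x}(x)\ge\frac{m(\min\rho)^{k-1}}{(\max EI)^k}\,\frac{x^{4k-2}}{(4k-2)!}.$$

So there are constants $c_1,c_2>0$ such that

$$\frac{c_1^{4k}}{(4k)!}\le\gamma_k\le\frac{c_2^{4k}}{(4k)!}\qquad\forall\,k\ge1.\tag{11}$$

We first express $\Phi$ in terms of the modes of the beam.

**Proposition 3.1.** The eigenvalues $\lambda_1<\lambda_2<\cdots$ of $A$ are simple and $\sum\lambda_n^{-1/2}<\infty$. The functions $e_n=\Phi(-\lambda_n)$ form an orthogonal basis of eigenfunctions, and $\|e_n\|\ge\sqrt J\,\Gamma(\lambda_n)$. Moreover

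$$\Delta(\sigma)=\prod_{j}\Big(1+\frac\sigma{\lambda_j}\Big),\qquad\frac{\langle\Phi(\sigma),e_n\rangle}{\|e_n\|^2}=\prod_{j\ne n}\frac{\lambda_j+\sigma}{\lambda_j-\lambda_n}.\tag{12}$$

*Proof.* An eigenfunction with eigenvalue $\lambda>0$ has the form $\alpha g(-\lambda)+\beta h(-\lambda)$ with $\alpha\Lambda_1(-\lambda)+\beta\Lambda_2(-\lambda)=0$. Since $\Lambda_1(-\lambda)>0$, it is a multiple of $\Phi(-\lambda)$. So the eigenvalues are simple and the $e_n$ form an orthogonal basis. The atom of $\mu$ at $*$ gives the lower bound on $\|e_n\|$.

The function $\Delta$ is the determinant of the conditions $u(L)=u_x(L)=0$ on the span of $g$ and $h$. Its zeros are therefore exactly the points $-\lambda_n$. Applying (8) to $\Phi(\sigma)$ and $e_n$ in both orders gives

$$(\lambda_n+\sigma)\langle\Phi(\sigma),e_n\rangle=\lambda_n\langle e_n,\mathbf 1\rangle\Delta(\sigma).\tag{13}$$

Differentiating at $\sigma=-\lambda_n$, we get

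$$\|e_n\|^2=\lambda_n\langle e_n,\mathbf 1\rangle\Delta'(-\lambda_n),\tag{14}$$

so the zeros are simple. By (10), $\Delta(0)=1$ and $\Delta$ has order at most $1/4$. Hadamard's theorem gives the product formula and $\sum\lambda_n^{-1/2}<\infty$. Dividing (13) by (14) gives the second formula in (12). ∎

The next proposition constructs weights that are dual to the $\Phi_k$.

**Proposition 3.2.** The vector

$$\kappa=\sum_{n\ge1}\frac{e_n}{\|e_n\|^2}$$

belongs to the domain of every power of $A$. The vectors $\kappa_k=(-A)^k\kappa$ satisfy

$$\|\kappa_k\|\le C^{k+1}(4k)!,\qquad\langle\kappa_k,\Phi_j\rangle=\delta_{jk},\tag{15}$$

$$\langle\kappa_{k+1},y\rangle=-\int_0^LEI\kappa_{k,xx}y_{xx}\,dx\qquad\forall\,y\in Y.\tag{16}$$

*Proof.* Since $\|e_n\|\ge\sqrt J\gamma_{k+1}\lambda_n^{k+1}$, we have

$$\sum_n\frac{\lambda_n^{2k}}{\|e_n\|^2}\le \frac1{J\gamma_{k+1}^{2}}\sum_n\lambda_n^{-2}.$$

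Together with (11), this proves the first assertion and the bound in (15). Next put

$$R_N(\sigma)=\prod_{j>N}\Big(1+\frac{\sigma}{\lambda_j}\Big),\qquad\kappa^N=\sum_{n\le N}R_N(-\lambda_n)\frac{e_n}{\|e_n\|^2}.$$

We have $0<R_N(-\lambda_n)<1$ for $n\le N$, and $R_N\to1$ pointwise. By dominated convergence, $A^k\kappa^N\to A^k\kappa$ for each $k$. If $q$ is a polynomial of degree less than $N$, then (12) and Lagrange interpolation give

$$\langle q(-A)\kappa^N,\Phi(\sigma)\rangle=R_N(\sigma)\sum_{n\le N}q(-\lambda_n)\prod_{j\le N,\,j\ne n}\frac{\lambda_j+\sigma}{\lambda_j-\lambda_n}=R_N(\sigma)q(\sigma).\tag{17}$$

Letting $N\to\infty$ gives $\langle\kappa_k,\Phi(\sigma)\rangle=\sigma^k$, which completes (15). In particular $Q_{\kappa_k}(L)=-\langle\kappa_{k+1},\Phi_0\rangle=0$, so (16) follows from (8). ∎

## IV. The flat output as a centre of mass

For $F\in\mathcal H$, let $S(F)$ be the number of sign changes of $F$ on the ordered set $X$. Precisely, $S(F)$ is the supremum of those $n$ for which there are Borel sets $X_0<X_1<\dots<X_n$ such that the integrals $\int_{X_i}F\,d\mu$ are nonzero and alternate in sign. We put $S(0)=0$. Each set $\{F:S(F)\le n\}$ is closed in $\mathcal H$.

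Parts (a) and (c) below are versions of classical facts [5]. We prove them because of the extra point $*$. Part (b) says that a vanishing shear force at the clamp forces an additional sign change.

**Proposition 4.1.** Let $u\in D(A)$.

(a) $S(Au)\ge S(u)$.

(b) If $\langle Au,\mathbf 1\rangle=0$ and $S(u)\ge n\ge1$, then $S(Au)\ge n+1$.

(c) If $u\in\operatorname{span}(e_1,\dots,e_N)$, then $S(u)\le N-1$.

*Proof.* Let $F=Au$ and suppose that $S(u)\ge n\ge1$. There are points $x_0<\dots<x_n$ in $X$ and alternating signs $\epsilon_i$ with $\epsilon_iu(x_i)>0$. We follow these signs through (9).

Put $x_{n+1}=L$. If $x_i\ne *$, then $\epsilon_i(u(x_i)-u(x_{i+1}))>0$, so $\epsilon_i\theta_u>0$ somewhere in $(x_i,x_{i+1})$. If $x_0=*$, then $\epsilon_0\theta_u(0)>0$. Thus $\theta_u$ takes the signs $\epsilon_0,\dots,\epsilon_n$ in order on $[0,L)$. Since $\theta_u(L)=0$, the same argument gives points $0<z_0<\dots<z_n<L$ with $\epsilon_iB_u(z_i)>0$.

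Hence, for $1\le i\le n$, there is $t_i\in(z_{i-1},z_i)$ with $\epsilon_iQ_u(t_i)>0$. The formula for $B_u(z_0)$ shows that at least one of two cases occurs.

- We have $\epsilon_0Q_u(t_0)>0$ for some $t_0\in(0,z_0)$. Take $X_0=[0,t_0]$ and $X_1=(t_0,t_1]$.
- We have $\epsilon_0F(*)>0$. Take $X_0=\{*\}$ and $X_1=[0,t_1]$.

In both cases take $X_i=(t_{i-1},t_i]$ for $2\le i\le n$. Then $\epsilon_i\int_{X_i}F\,d\mu>0$ for all $i$, which proves (a). If $Q_u(L)=0$, the integral of $F$ over $(t_n,L)$ equals $-Q_u(t_n)$. This supplies one more set and proves (b).

For (c), choose $N$ points of $(0,L)$ at which the matrix of values of $e_1,\dots,e_N$ is invertible. Let $V$ be the span of the indicator functions of small disjoint intervals around them. Then $S\le N-1$ on $V$, and the orthogonal projection from $V$ to $\operatorname{span}(e_1,\dots,e_N)$ is bijective. Let $v_k\in V$ have projection $A^ku$. Then $\|v_k\|\le C\lambda_N^k$, and so

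$$\|A^{-k}v_k-u\|\le C(\lambda_N/\lambda_{N+1})^k\to0.$$

By (a), $S(A^{-k}v_k)\le N-1$. Passing to the limit proves (c). ∎

For $b\in\mathcal H$, the output $\langle b,w\rangle$ has transfer function $N_b(\zeta^2)/\Delta(\zeta^2)$, where $\zeta$ is the Laplace variable and $N_b(\sigma)=\langle b,\Phi(\sigma)\rangle$. The zeros of $N_b$ account for the transmission zeros and for the modes that the output does not see. The next theorem bounds their number below by the number of sign changes of the sensor.

**Theorem 4.2.** If $b\in\mathcal H$ is nonzero, then $N_b$ has at least $S(b)$ complex zeros, counted with multiplicity. It has no zeros if and only if $b$ is a multiple of $\kappa$.

*Proof.* Since $N_b(-\lambda_j)=\langle b,e_j\rangle$, the function $N_b$ determines $b$. Suppose it has exactly $n<\infty$ zeros. Its order is at most $1/4$, so it is a real polynomial $q$ of degree $n$. By (15), $b=q(-A)\kappa$. Since $N_\kappa=1$, the case $n=0$ gives the second claim.

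For $N>n$ put $b^N=q(-A)\kappa^N$. Formula (17), used at $\sigma=0$ with the polynomial $\sigma^kq(\sigma)$, gives

$$\langle A^kb^N,\mathbf 1\rangle=0\qquad\text{for }1\le k\le N-1-n.$$

If $S(b^N)\ge n+1$, repeated use of Proposition 4.1(b) gives $S(A^{N-1-n}b^N)\ge N$. This contradicts Proposition 4.1(c). Hence $S(b^N)\le n$, and letting $N\to\infty$ gives $S(b)\le n$. ∎

We can now answer the question of the introduction.

**Theorem 4.3.** Fix $T>0$ and $s\in(1,2)$.

(a) The weight $\kappa$ is the unique element of $\mathcal H$ such that $p(t)=\langle\kappa,w(\cdot,t)\rangle$ on $[0,T]$ for every $p\in G_s[0,T]$, where $w$ is given by (6).

(b) On $[0,L)$ we have $\kappa>0$ and $\kappa_x<0$. The function $EI\kappa_{xx}$ is nonnegative and nondecreasing. Moreover $m\kappa(0)+\int_0^L\rho\kappa\,dx=1$.

(c) Formula (7) holds with $d=J/(ma)$, where $a=\kappa(0)/|\kappa_x(0)|$ satisfies

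$$\int_0^L\frac{x\,dx}{EI}\Big/\int_0^L\frac{dx}{EI}\ \le\ a\ <\ L.\tag{18}$$

*Proof.* The series (6) converges in $C^4[0,L]$, so the identity in (a) follows from (15). The choice $p=\cos(\sqrt{\lambda_n}\,t)$ gives $w=e_np$. Any weight with the stated property therefore has inner product $1$ with every $e_n$, and so equals $\kappa$.

For (b), let $F=A\kappa$. It is a nonzero element of $D(A)$ and $\int_{[0,L)}F\,d\mu=0$, so it takes both signs on $(0,L)$. Since $N_F(\sigma)=-\sigma$, Theorem 4.2 gives $S(F)\le1$. Hence there are $x_0\in(0,L)$ and $\epsilon=\pm1$ such that

$$\epsilon F\ge0\ \text{ on }\{*\}\cup[0,x_0],\qquad\epsilon F\le0\ \text{ on }[x_0,L).$$

We have $Q_\kappa(x)=\int_{[0,x]}F\,d\mu=-\int_{(x,L)}F\,d\mu$. So $\epsilon Q_\kappa$ is nonnegative, and it is not identically zero. By (9), $\epsilon B_\kappa$ is nonnegative, nondecreasing and positive near $L$. Therefore $\epsilon\theta_\kappa>0$ and $\epsilon\kappa>0$ on $[0,L)$. Finally, $\langle\kappa,\mathbf 1\rangle=1$ by (15). This is the stated normalization, and it forces $\epsilon=1$.

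For (c), writing out $\langle\kappa,w\rangle$ gives (7) with $d=J|\kappa_x(0)|/(m\kappa(0))$. By (9),

$$a=\int_0^L\frac{xB_\kappa}{EI}\,dx\Big/\int_0^L\frac{B_\kappa}{EI}\,dx<L.$$

The lower bound in (18) is Chebyshev's inequality for the nondecreasing functions $x$ and $B_\kappa$ and the measure $dx/EI$. ∎

**Remark 4.4.** A rigid body pivoted at distance $a$ from its centre of mass has its Huygens centre of oscillation at distance $J/(ma)$ on the opposite side. So the atom in (7) sits at the Huygens centre of the tip-mass for a pivot at $x=a$. □

**Remark 4.5.** Taking $u=A^{-1}\kappa$ in (8) gives

$$p(t)=f(t)+\int_0^LB_u(x)\,w_{xx}(x,t)\,dx,$$

and $B_u>0$ by (9). Thus $p-f$ is the reading of one distributed strain sensor whose weight does not change sign. □

## V. State reconstruction

In this section we extend (6) to all solutions. We first show that the rotation of the tip controls the size of $\Phi(-\lambda)$ on the whole beam.

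**Proposition 5.1.** For all $\lambda\ge0$ and $n\ge1$,

$$\|\Phi(-\lambda)\|_\infty\le C\big(1+\lambda^{5/8}\Gamma(\lambda)\big),\qquad\|e_n\|\ge c\,\lambda_n^{3/8}\Gamma(\lambda_n).$$

*Proof.* It suffices to consider large $\lambda=\nu^4$. Put $u=\Phi(-\lambda)$, $B=B_u$, $Q=Q_u$ and $\Gamma=\Gamma(\lambda)$. Then

$$Q_x=\lambda\rho u,\quad Q(0)=m\lambda u(0),\quad B(0)=J\lambda\Gamma,\quad u_x(0)=-\Gamma,\quad u_x(L)=0.$$

Let $\eta=\lambda\rho u^2+B^2/EI$ and $\mathcal E=\int_0^L\eta\,dx$. For $\nu\ge1$ and $y\in H^2(0,L)$, the rescaled Sobolev inequality reads

$$\nu^{-1/2}\|y\|_\infty+\nu^{-1}\|y_x\|_2+\nu^{-3/2}\|y_x\|_\infty\le C\big(\|y\|_2+\nu^{-2}\|y_{xx}\|_2\big).$$

Applying it to $\nu^2u$ and to $B$ gives

$$\nu^{3/2}\|u\|_\infty+\nu\|u_x\|_2+\nu^{-1/2}|B(0)|+\nu^{-3/2}|Q(0)|\le C\mathcal E^{1/2}.\tag{19}$$

If $\lambda=\lambda_n$, then $\mathcal E\le2\lambda_n\|e_n\|^2$ by (8). The bound on $B(0)$ in (19) now proves the second estimate.

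For the first estimate we use a multiplier argument. The function $\Psi=\eta-2u_xQ$ satisfies

$$\Psi(L)\ge0,\qquad\Psi_x=\lambda\rho_xu^2+(1/EI)_xB^2.$$

Choose $\beta>1$, independent of $\lambda$, such that $|\Psi_x|\le(\beta-1)\eta$. Then

$$\Psi(0)\ge\int_0^Le^{-\beta x}(\beta\Psi-\Psi_x)\,dx\ge\int_0^Le^{-\beta x}(\eta-2\beta u_xQ)\,dx.$$

Integration by parts gives

$$-\int_0^Le^{-\beta x}u_xQ\,dx=u_x(0)B(0)+\int_0^Le^{-\beta x}\Big(\frac{B^2}{EI}-\beta u_xB\Big)dx.$$

Combining these with the boundary values, and then using (19), we get

$$\mathcal E\le C\big(\lambda^2\Gamma^2+\lambda^{-1}Q(0)^2+\|u_x\|_2\|B\|_2\big)\le C\lambda^2\Gamma^2+C\nu^{-1}\mathcal E.$$

So $\mathcal E\le C\lambda^2\Gamma^2$ for large $\nu$. The bound on $\|u\|_\infty$ in (19) completes the proof. ∎

We say that a series $\sum a_k$ in $C[0,L]$ has *extended Abel sum* $U$, and write $U=\sum^{\mathrm A}a_k$, if the following hold. The power series $\sum r^ka_k$ converges for small $|r|$, continues analytically to a neighbourhood of $[0,1)$, and tends to $U$ in $C[0,L]$ as $r\uparrow1$. For a convergent series this is the ordinary sum.

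**Theorem 5.2.** Let $w$ be any solution in the sense of Definition 2.1, and let $p(t)=\langle\kappa,w(\cdot,t)\rangle$. Then $p\in G_2[0,T]$ and

$$p^{(2k)}=\langle\kappa_k,w\rangle,\qquad p^{(2k+1)}=\langle\kappa_k,w_t\rangle.\tag{20}$$

For every $t\in[0,T]$,

$$w(\cdot,t)={\sum_{k\ge0}}^{\mathrm A}\,\Phi_k\,p^{(2k)}(t),\qquad w_t(\cdot,t)=-\mathcal P\,{\sum_{k\ge0}}^{\mathrm A}\,\Phi_{k+1}\,p^{(2k+1)}(t).\tag{21}$$

In particular, the numbers $p^{(j)}(t)$, $j\ge0$, determine the state and the input at time $t$.

*Proof.* Definition 2.1 and (16) give $\frac{d^2}{dt^2}\langle\kappa_k,w\rangle=\langle\kappa_{k+1},w\rangle$, which proves (20). Since $(4k)!\le2^{4k}((2k)!)^2$, the bound in (15) shows that $p\in G_2[0,T]$.

We claim that

$$u={\sum_{k\ge0}}^{\mathrm A}\,\langle\kappa_k,u\rangle\Phi_k\qquad\forall\,u\in Y.\tag{22}$$

The first formula in (21) is the case $u=w(\cdot,t)$. For the second, take $u=A^{-1}w_t(\cdot,t)$. Then $\langle\kappa_{k+1},u\rangle=-p^{(2k+1)}(t)$, and $\mathcal P$ annihilates the term with $k=0$ in (22).

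By (15), the claim holds for $u=\mathbf 1$. So let $u\in Y_0$, and put

$$\nu_n=\lambda_n^{1/4},\qquad u_n=\frac{\langle u,e_n\rangle}{\|e_n\|},\qquad F_n(r)=\frac{\Phi(-r\lambda_n)}{\|e_n\|},\qquad U(r)=\sum_nu_nF_n(r).$$

Both $\sum\nu_n^4u_n^2$ and $\sum\nu_n^{-2}$ are finite, so $\sum\nu_n|u_n|<\infty$. Since $\Gamma$ is increasing, Proposition 5.1 gives

$$\|F_n(r)\|_\infty\le C\nu_n\frac{1+\Gamma(r\lambda_n)}{\Gamma(\lambda_n)}\le C\nu_n\qquad\forall\,r\in[0,1].\tag{23}$$

Hence $U$ is continuous from $[0,1]$ to $C[0,L]$. At $r=1$ the series is the eigenfunction expansion of $u$, so $U(1)=u$.

To prove analyticity, fix $r_0\in(0,1)$. By (11), $\Gamma(\nu^4)\le e^{c_2\nu}$ for all $\nu\ge0$, and $\Gamma(\lambda_n)\ge ce^{c_1\nu_n}$. Choose $\delta\in(0,r_0)$ with $c_2\delta^{1/4}<c_1$, and write $r_0=\delta^\vartheta$ with $0<\vartheta<1$. The coefficients of $\Gamma$ are positive, so Hölder's inequality gives

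$$\frac{\Gamma(r_0\lambda_n)}{\Gamma(\lambda_n)}\le\Big(\frac{\Gamma(\delta\lambda_n)}{\Gamma(\lambda_n)}\Big)^{\vartheta}\le Ce^{-c\nu_n}.$$

Using (23) on $[0,r_0]$ and (10) on the circle $|r|=2$, we find $c_3,c_4>0$ such that

$$\|F_n(r)\|_\infty\le C\nu_ne^{-c_3\nu_n}\ \text{ on }[0,r_0],\qquad\|F_n(r)\|_\infty\le C\nu_ne^{c_4\nu_n}\ \text{ on }|r|=2.$$

Let $\omega$ be the continuous function on $|r|\le2$ that equals $-c_3$ on $[0,r_0]$, equals $c_4$ on the circle, and is harmonic elsewhere. For each $x$, the function $\log|F_n(r)(x)|$ is subharmonic in $r$. The maximum principle therefore gives

$$\|F_n(r)\|_\infty\le C\nu_ne^{\omega(r)\nu_n}.$$

So the series for $U$ converges uniformly on the open neighbourhood $\{\omega<0\}$ of $[0,r_0]$, and $U$ is analytic there. Its $k$th Taylor coefficient at $0$ is

$$\sum_n\frac{(-\lambda_n)^ku_n}{\|e_n\|}\,\Phi_k=\langle\kappa_k,u\rangle\Phi_k.$$

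Since $r_0$ was arbitrary, (22) follows. ∎

The tip variables do not have this property. For a uniform beam with $f=0$, released from rest with a smooth displacement supported inside $(0,L)$, all derivatives of $y_1$ and $y_2$ vanish at $t=0$.

The next proposition shows that the summation cannot be omitted. The constant in it is the same for every beam.

**Proposition 5.3.** For every $u\in Y$, the series $\sum_kr^k\langle\kappa_k,u\rangle\Phi_k$ has radius of convergence at least $1/4$ in $C[0,L]$. For $u$ in a residual subset of $Y$ the radius is exactly $1/4$, even for the scalar series at $x=L$.

*Proof.* Let $\ell=\int_0^L(\rho/EI)^{1/4}dx$. The eigenvalues $\lambda_n'$ of the beam clamped at both ends satisfy $\lambda_n'\sim(n\pi/\ell)^4$, see [13, §4]. The min-max principle gives $\lambda_n\le\lambda_n'\le\lambda_{n+2}$. Hence $\nu_n\sim n\pi/\ell$.

For a product (12) whose zeros have these asymptotics, the Levin–Pfluger theorem [9, Chapters I–III] states that, as $\lambda\to\infty$,

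$$\log|\Delta(\lambda e^{i\varphi})|\le\big(\sqrt2\,\ell\cos(\varphi/4)+o(1)\big)\lambda^{1/4}\tag{24}$$

uniformly for $|\varphi|\le\pi$, with equality when $\lambda$ avoids a set of density zero.

By (14), (24) and Cauchy's estimate on the unit circle about $-\lambda_n$, we have $\log\|e_n\|\le(\ell+o(1))\nu_n$. By (23), $|\Delta(-\lambda)|\le C\nu_n\|e_n\|$ for $0\le\lambda\le\lambda_n$. Choosing such a $\lambda\sim\lambda_n$ outside the exceptional set gives the reverse inequality. Thus $\log\|e_n\|\sim\ell\nu_n$.

Give $Y_0$ the norm $\|A^{1/2}u\|$. The norm $b_k$ of the functional $\langle\kappa_k,\cdot\rangle$ on $Y_0$ satisfies $b_k^2=\sum_n\nu_n^{8k-4}/\|e_n\|^2$. It follows that

$$\big(b_k/(4k)!\big)^{1/k}\to\ell^{-4}.$$

For the upper bound, use $\nu^{4k}e^{-\ell'\nu}\le(4k)!/(\ell')^{4k}$ with $0<\ell'<\ell$. For the lower bound, keep one term with $\nu_n\sim4k/\ell$ and use Stirling's formula.

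By (12) and (13), $\|\Phi(\sigma)\|\le\|\mathbf 1\|\Delta(|\sigma|)$. Since $\Phi(\sigma)=\Delta(\sigma)\mathbf 1-\sigma A^{-1}\Phi(\sigma)$, we also have $\|\Phi(\sigma)\|_\infty\le C(1+|\sigma|)\Delta(|\sigma|)$. So by (24), both $\Phi(\nu^4)$ and $\Delta(\nu^4)$ have exponential type exactly $\sqrt2\,\ell$ in $\nu$. The formula for the type in terms of Taylor coefficients gives

$$\limsup_k\big(b_k\|\Phi_k\|_\infty\big)^{1/k}=\limsup_k\big(b_k|\Phi_k(L)|\big)^{1/k}=\frac{(\sqrt2\,\ell)^4}{\ell^4}=4.$$

Adding a constant to $u$ changes only the term with $k=0$, so the first claim follows. For each rational $r>1/4$, the functionals $r^k\Phi_k(L)\langle\kappa_k,\cdot\rangle$ have unbounded norms. The Banach–Steinhaus theorem gives the second claim. ∎

## VI. Motion planning

Let $M_s$ be the set of initial states of the motions (6) with $p\in G_s[0,T]$. The set in the motion planning theorem [1, Theorem 4.3] is $M=\bigcup_{1<s<2}M_s$. We now describe it directly in terms of the beam operator. Below, $H^4\cap Y$ is regarded as a subspace of $\mathcal H$, so membership includes the compatibility conditions at the tip.

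**Theorem 6.1.** Let $T>0$, $s\in(1,2)$ and $(u,v)\in Z$. The following are equivalent.

(a) $(u,v)\in M_s$.

(b) For all $k\ge0$, the vectors $\mathcal P^ku$ and $\mathcal P^kv$ lie in $H^4\cap Y$, and $\|\mathcal P^ku\|+\|\mathcal P^kv\|\le C^{k+1}((2k)!)^s$ with $C$ independent of $k$.

(c) For some $C$ and all $k\ge0$, $|\langle\kappa_k,u\rangle|+|\langle\kappa_k,v\rangle|\le C^{k+1}((2k)!)^s$.

Moreover, every pair $y_1,y_2\in G_s[0,T]$ satisfying (5) equals $(\mathcal L_2p,-\mathcal L_1p)$ for exactly one $p\in G_s[0,T]$.

*Proof.* Assume (a). By (10),

$$(-\mathcal P)^ku=\sum_j\Phi_j\,p^{(2j+2k)}(0),\qquad(-\mathcal P)^kv=\sum_j\Phi_j\,p^{(2j+2k+1)}(0).$$

Using $(i+l)!\le2^{i+l}i!\,l!$, the $C^4$ norm of the $j$th term of either series is at most

$$C^{j+k+1}\,((2k)!)^s\,\frac{((2j)!)^s}{(4j)!}.$$

Since $s<2$, summing over $j$ gives (b).

By (8) and (16), $\langle\kappa_{k+1},y\rangle=-\langle\kappa_k,\mathcal Py\rangle$ for $y\in H^4\cap Y$. Under (b) we therefore have $\langle\kappa_k,u\rangle=\langle\kappa,(-\mathcal P)^ku\rangle$, and likewise for $v$. This gives (c).

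Assume (c). The Gevrey version of Borel's theorem [14] states that, for $s>1$, every sequence with $|a_j|\le C^{j+1}(j!)^s$ is the sequence of derivatives at $0$ of a function in $G_s[0,T]$. So we can choose $p\in G_s[0,T]$ with

$$p^{(2k)}(0)=\langle\kappa_k,u\rangle,\qquad p^{(2k+1)}(0)=\langle\kappa_k,v\rangle.$$

Let $(\tilde u,\tilde v)\in M_s$ be the initial state of the corresponding motion (6). By (15), $u-\tilde u$ and $v-\tilde v$ are orthogonal to every $\kappa_k$. If $y\in\mathcal H$ is orthogonal to every $\kappa_k$, then (22) shows that $A^{-1}y$ is constant. It vanishes at $L$, so $y=0$. Hence $(u,v)=(\tilde u,\tilde v)$, which is (a).

Finally, let $y_1,y_2\in G_s[0,T]$ satisfy (5). By [1, Proposition 3.2],

$$w=\sum_k\big(g_ky_1^{(2k)}+h_ky_2^{(2k)}\big)$$

is a solution. The estimate in the first paragraph, applied to this series, gives $\|\partial_t^jw\|\le C^{j+1}(j!)^s$. Thus $p=\langle\kappa,w\rangle$ lies in $G_s[0,T]$. For this $p$ the series (6) converges, and its sum is $w$ by Theorem 5.2. Taking the value and the slope at $x=0$ gives $y_1=\mathcal L_2p$ and $y_2=-\mathcal L_1p$. Uniqueness follows from Theorem 4.3(a). ∎

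## VII. Numerical bounds for the experimental beam

Theorem 4.3 locates the flat output without any computation of modes. In SI units, the beam used in [1] has $L=0.5$, $m=0.402$, $J=1.9\times10^{-4}$, $\rho=0.11(1+3x)$ and $EI=0.297(1+3x)$.

The left side of (18) equals $1/(2\ln2.5)-1/3>0.212$. Hence

$$0.94\ \text{mm}<d<2.23\ \text{mm}.$$

Convexity gives $\kappa(x)\le\kappa(0)(1-x/L)$. By the normalization in Theorem 4.3(b), the atom in (7) has weight

$$m\kappa(0)\ge\frac{m}{m+\int_0^L\rho(x)(1-x/L)\,dx}=\frac{0.402}{0.44325}>0.9 .$$

So the function $p$ planned in the experiment of [1] is a mean position that puts more than 90% of its weight on a single point, between 0.94 and 2.23 mm beyond the tip.
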